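# Cesàro Means of Nonexpansive Semigroups on Unbounded Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a bounded closed convex subset of a Hilbert space, the Cesàro means of a nonexpansive semigroup are approximate fixed points. We determine what remains of this lemma of Shimizu and Takahashi on unbounded sets. The residual $r(t)$ of the mean over $[0,t]$ always satisfies $\int_1^\infty r(t)^2t^{-2}\,dt<\infty$, and it tends to zero if the orbit is $o(\sqrt t)$. Both statements are sharp on every unbounded closed convex set that contains no half-line. On such a set, every positive nondecreasing function passing the integral test is, for all large $t$, a lower bound for the residual of some convex gradient flow whose speed tends to zero. On any unbounded closed convex set not contained in a line, the worst-case order of the residual is $\min\{\sqrt t,w(t)\}$, where $w(t)$ measures how far the set departs from a line within radius $t$. Here the lower bound holds along a sequence of times. An application to averaged proximal iterates and some examples are also given.

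2020 *Mathematics Subject Classification.* Primary 47H20, 47H25; Secondary 47H09, 90C25.

*Keywords.* Nonexpansive semigroup, Cesàro mean, approximate fixed point, unbounded convex set, gradient flow, Hilbert space.

## 1. Introduction

In what follows, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A nonexpansive semigroup on $C$ is a family $S=\{T(s):s\ge0\}$ of $1$-Lipschitz self-maps of $C$ with continuous orbits such that $T(0)=I$ and $T(s+t)=T(s)T(t)$. For $x\in C$ and $t,h>0$, put

$$\sigma_tx=\frac1t\int_0^tT(s)x\,ds,\qquad r_h(t,x)=\|\sigma_tx-T(h)\sigma_tx\|,\qquad d(h)=\inf_{y\in C}\|y-T(h)y\|.$$

These are the *Cesàro mean*, its *residual* and the *minimal displacement*.

In 1975, Baillon [1] proved that the Cesàro means of a bounded orbit of a nonexpansive map converge weakly. The semigroup version is due to Baillon and Brézis [2]. In 1997, Shimizu and Takahashi [14] showed that if $C$ is bounded, then

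$$\lim_{t\to\infty}\ \sup_{x\in C}r_h(t,x)=0\quad\text{for every }h>0. \tag{1}$$

Bruck [6] had obtained the corresponding fact for a single map in a uniformly convex space.

Property (1) is used to identify the weak cluster points of viscosity algorithms, such as the scheme

$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)\sigma_{s_n}y_n$$

of Sahebi and Ebrahimi [13]. Their Lemma 2.1 states (1) for an arbitrary closed convex set. They apply it only on a bounded invariant set, where it is valid.

Read literally, the statement fails for translation along a half-line. That example says little, because a translation has no approximate fixed points at all and its means satisfy $r_h(t,x)=d(h)$. Much is known about unbounded sets in other respects. In 1971, Pazy [10] proved that $\|T(nh)x\|/n\to d(h)$. In 1980, Ray [11] showed that every unbounded $C$ carries a nonexpansive map without fixed points. In 1983, Reich [12] proved that all nonexpansive self-maps of $C$ have approximate fixed points exactly when $C$ contains no half-line. Thus the statement in [13] leads to the following question.

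> Do Cesàro means find approximate fixed points whenever these exist? If not, how large can their residual be on a given unbounded set?

Recently, Bauschke and Tung [3, 4] showed that Cesàro means can fail to converge strongly even for firmly nonexpansive maps and alternating projections. Their orbits are bounded, so their residuals still tend to zero. We know of no earlier sharp estimate for the residual along unbounded orbits.

We show that the residual always satisfies $\int_1^\infty r_h(t,x)^2t^{-2}dt<\infty$, and that it tends to zero when the orbit is $o(\sqrt t)$ (Theorem 3.1). Neither statement can be improved on any unbounded $C$ without half-lines (Theorem 3.2). On every such set the residual can exceed $\sqrt t/\log t$ for all large $t$, although $d(h)=0$. It can never exceed $\sqrt{t/\log t}$ for all large $t$.

Theorem 3.3 expresses the worst-case order of the residual through a width function of $C$, for every unbounded $C$ not contained in a line. It follows that the residual converges to $d(h)$ for all semigroups only when $C$ is bounded or lies in a line. It is bounded for all semigroups exactly when $C$ stays within a bounded distance of a line (Corollary 3.4).

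## 2. Preliminaries

We write $N_C$ for the normal cone of $C$.

**Lemma 2.1.** ([5, Chapters II and III]) *Let $\phi:H\to\mathbb R$ be convex and continuous. Then $M=\partial\phi+N_C$ is maximal monotone with domain $C$, and it generates a nonexpansive semigroup on $C$. On any interval $[0,t]$, the orbit $u(s)=T(s)x$ is the unique Lipschitz solution of*

$$-u'(s)\in Mu(s)\ \text{ a.e.},\qquad u(0)=x.$$

*Moreover, $\|u'\|\le\|\xi\|$ for every $\xi\in Mx$, and $\phi(u(s))$ is nonincreasing.*

We call this the *gradient semigroup* of $\phi$ on $C$. An orbit is *slow polygonal* if it is affine on each interval $[n,n+1]$, $n=0,1,\dots$, and its speed tends to zero. The existence of such an orbit implies that $d(h)=0$ for all $h$.

The next lemma starts from the variance comparison that underlies the nonlinear ergodic theorem [1, 2]. The additional point is the integrability in (iii).

**Lemma 2.2.** *Let $U:C\to C$ be nonexpansive and $h>0$. Let $u:[0,\infty)\to C$ be locally bounded and piecewise continuous, with $u(s+h)=Uu(s)$ for all $s$. Put $z_t=\frac1t\int_0^tu$ and $\delta(t)=\operatorname{diam}u([0,t+h])$. Then $\delta(t)=O(t)$ as $t\to\infty$, and there is a function $\Delta\ge0$ such that*

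(i) $\|z_t-Uz_t\|\le\sqrt{\Delta(t)}+h\delta(t)/t$;

(ii) $\Delta(t)\le h\delta(t)^2/t$;

(iii) $t^2\Delta(t)$ *is nondecreasing and* $\int_1^\infty\Delta(t)t^{-2}dt\le h\delta(1)^2$.

*Proof.* The function $\|u(s+h)-u(s)\|$ is bounded by its supremum over $[0,h]$. Hence $\delta(t)=O(t)$. Put $z^a_t=\frac1t\int_a^{a+t}u$ and

$$\mathcal V(a,t)=\frac1t\int_a^{a+t}\|u(s)-z_t^a\|^2ds=\frac1{2t^2}\int_0^t\!\!\int_0^t\|u(a+s)-u(a+s')\|^2ds\,ds'.$$

Define $\Delta(t)=\mathcal V(0,t)-\mathcal V(h,t)$. Since $U$ is nonexpansive, $t^2\Delta(t)$ is the integral over $[0,t]^2$ of a fixed nonnegative function. It is therefore nonnegative and nondecreasing.

**(i)** We have

$$\|Uz_t-z_t^h\|^2+\mathcal V(h,t)=\frac1t\int_0^t\|Uz_t-Uu(s)\|^2ds\le\mathcal V(0,t).$$

Also $z^h_t-z_t=\frac1t\int_0^h(u(t+a)-u(a))\,da$, which has norm at most $h\delta(t)/t$.

**(ii)** Differentiating $\mathcal V$ with respect to $a$ gives

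$$\Delta(t)=\int_0^hD(a,t)\,da,\qquad D(a,t)=\frac{\|u(a)-z^a_t\|^2-\|u(a+t)-z^a_t\|^2}{t}\le\frac{\delta(t)^2}{t}.$$

**(iii)** Fix $a\in[0,h]$ and put $m(t)=(z^a_t-u(a))/t$. Then $u(a+t)-z_t^a=t(m+tm')$ for almost every $t$. Consequently

$$\frac{D(a,t)}{t^2}=-\frac{d}{dt}\|m\|^2-t\|m'\|^2 .$$

Thus $\int_1^XD(a,t)t^{-2}dt\le\|m(1)\|^2\le\delta(1)^2$ for every $X>1$. Integrate over $a$ and let $X\to\infty$. □

Consider the following condition on $C$.

$(B)$ There are $q_n\in C$ with $\|q_n\|\to\infty$ and $q_n/\|q_n\|\rightharpoonup0$.

It is invariant under translations, and it holds for $C=H$ when $\dim H=\infty$. It also holds for every unbounded $C$ without half-lines. Indeed, suppose that $0\in C$, $q_n\in C$ and $\|q_n\|\to\infty$. Any weak cluster point $v$ of $q_n/\|q_n\|$ satisfies $\mathbb R_+v\subset C$, so $v=0$.

Boxes in $\ell^2$ were used as test sets by Goebel and Kuczumow [8], and their result was extended to all convex sets in [11]. We need exact isometric copies of boxes.

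**Lemma 2.3.** *Let $C$ satisfy $(B)$ and let $\Lambda_k>0$ for $k\ge1$. There are $x_0\in C$ and an orthonormal sequence $(e_k)$ such that $x_0+\sum_k\xi_ke_k\in C$ whenever $\xi\in\ell^2$ and $0\le\xi_k\le\Lambda_k$ for all $k$.*

*Proof.* Assume that $0\in C$. We choose $v_k$ inductively among the vectors $q_n/\|q_n\|$, and let $e_k=\sum_{j\le k}c_{kj}v_j$ be the Gram–Schmidt sequence. The projection of $q_n/\|q_n\|$ onto a fixed finite-dimensional subspace tends to zero. Hence we can arrange that

$$2^k(2\Lambda_k+1)v_k\in C,\qquad 0<c_{kk}\le2,\qquad \Lambda_k|c_{kj}|\le2^{-k}\quad(j<k).$$

Put $x_0=\sum_j2^{-j}v_j$. If $\xi$ has finite support and $0\le\xi_k\le\Lambda_k$, then $x_0+\sum_k\xi_ke_k=\sum_j\mu_jv_j$, where

$$\mu_j=2^{-j}+c_{jj}\xi_j+\sum_{k>j}c_{kj}\xi_k\in[0,2\Lambda_j+1].$$

Every partial sum of $\sum_j\mu_jv_j$ is a convex combination of $0$ and the points $2^j(2\Lambda_j+1)v_j$. Since $C$ is closed, the assertion follows for finitely supported $\xi$, and then for all $\xi$. □

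We prescribe orbits by taking a supremum of supporting affine functions. This is a standard device of convex interpolation; compare [7, 15].

**Lemma 2.4.** *Let $e$ be a unit vector. Let $u:[0,\infty)\to C$ be a polygonal path with $u(0)=0$ and with finitely many pieces on each bounded interval. Suppose that its $j$-th piece, $j=0,1,\dots$, starts at time $s_j$ and has velocity*

$$V_j=a_j(e+\zeta_j),\qquad \zeta_j\perp e,\quad\|\zeta_j\|\le\tfrac12,\quad 0\le a_{j+1}\le\tfrac12a_j .$$

*Put*

$$E(s)=-\int_0^s\|u'\|^2,\qquad \ell_j(y)=E(s_j)-\langle V_j,y-u(s_j)\rangle .$$

*Then $\ell_j(u(s))\le E(s)$ for all $j$ and $s$.*

*Let $g_k$ be continuous affine functions with $g_k(u(s))\le E(s)$ for all $s$, and suppose that the supremum $\phi$ of all the $\ell_j$ and $g_k$ is finite and continuous. Then $\phi(u(s))=E(s)$, and $u$ is an orbit of the gradient semigroup of $\phi$ on $C$.*

*Proof.* For $i<j$ we have

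$$\langle V_i,V_j\rangle\ge\tfrac34a_ia_j\ge\tfrac32a_j^2\ge\|V_j\|^2 .$$

Hence $\|V_j\|\le\|V_i\|$, and so $\langle V_i,V_j\rangle\le\|V_i\|^2$.

On the $i$-th piece, the derivative of $E(s)-\ell_j(u(s))$ is $\langle V_j,V_i\rangle-\|V_i\|^2$. This function therefore vanishes on the $j$-th piece, is nonincreasing before it, and is nondecreasing after it. So it is nonnegative. It follows that on the $j$-th piece $\phi(u(s))=\ell_j(u(s))=E(s)$ and $-V_j\in\partial\phi(u(s))$. Now apply Lemma 2.1. □

The basic element of our examples is a thin triangle. Let $\nu\perp e$ be a unit vector, and let

$$\varepsilon>0,\qquad\tau\ge4,\qquad0<b\le\varepsilon\sqrt\tau,\qquad L=\varepsilon\tau,\qquad\kappa=b/L\le\tau^{-1/2}\le\tfrac12 .$$

Put $P=Le$, $Q=2Le+b\nu$ and $R=3Le$. The path in Lemma 2.4 *has a tent* $(\varepsilon,\tau,b,\nu)$ if two consecutive pieces lead from $P$ to $Q$ in time $\tau$, and from $Q$ to $R$ in time $2\tau$. Their velocities are $\varepsilon(e+\kappa\nu)$ and $\frac\varepsilon2(e-\kappa\nu)$.

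Write $E_P$ and $E_R$ for the values of $E$ when the path reaches $P$ and $R$. The *wall* of the tent is the affine function

$$g(y)=E_P-\langle W,y-P\rangle,\qquad W=\frac{\varepsilon(1+\kappa^2)}4\Big(3e+\frac1\kappa\nu\Big).$$

Both velocities $V$ of the tent satisfy $\langle W,V\rangle=\|V\|^2$. Thus $g(u(s))=E(s)$ along the tent. We shall also use

$$\frac{3\varepsilon}4\le\langle W,e\rangle\le\varepsilon,\qquad \frac b4\le\frac{\varepsilon}{4\kappa}\le\langle W,\nu\rangle\le\frac{5\varepsilon}{16\kappa}=\frac{5\varepsilon L}{16b}. \tag{2}$$

**Lemma 2.5.** *In Lemma 2.4, suppose that the path has a tent whose wall is one of the $g_k$. Let $z$ be a point of the triangle $PQR$ whose three barycentric coordinates are at least $1/10$. Then*

$$\|z-T(h)z\|\ge\frac b{10}\min\{h,1\}\quad\text{for all }h>0 .$$

*Proof.* We have $\phi\ge g$, with equality at $P$, $Q$ and $R$. By convexity, $\phi=g$ on the triangle. Thus $-W\in\partial\phi(y)$ at each of its points.

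All altitudes of the triangle are at least $b$. Hence $z+sW$ lies in the triangle for

$$0\le s\le s_*:=\min\Big\{h,\frac b{10\|W\|}\Big\},$$

and $T(s)z=z+sW$ for these $s$. Consequently

$$g(T(h)z)\le\phi(T(h)z)\le\phi(z+s_*W)=g(z)-s_*\|W\|^2 .$$

This gives $\|T(h)z-z\|\ge s_*\|W\|=\min\{h\|W\|,b/10\}$. Finally, $\|W\|\ge b/4$ by (2). □

## 3. The Residual of the Cesàro Means

We begin with the estimates that hold on every set.

**Theorem 3.1.** *Let $S$ be a nonexpansive semigroup on $C$, and let $x\in C$ and $h>0$. Then*

(i) $\int_1^\infty r_h(t,x)^2t^{-2}dt<\infty$ *and* $r_h(t,x)=o(\sqrt t)$;

(ii) *if* $\|T(t)x\|=o(\sqrt t)$, *then* $r_h(t,x)\to0$;

(iii) *if* $\|T(t)x\|=O(t^{1/2+a})$ *with* $a\ge0$, *then* $r_h(t,x)=O(t^a)$.

*Proof.* Apply Lemma 2.2 to $u(s)=T(s)x$ and $U=T(h)$. It gives $r_h(t,x)\le\sqrt{\Delta(t)}+O(1)$, so the integral is finite. Since $s^2\Delta(s)$ is nondecreasing,

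$$\frac{\Delta(t)}{3t}=t^2\Delta(t)\int_t^\infty\frac{ds}{s^4}\le\int_t^\infty\frac{\Delta(s)}{s^2}ds\longrightarrow0 .$$

This proves (i). Parts (ii) and (iii) follow from

$$r_h(t,x)\le\big(\sqrt{h/t}+h/t\big)\delta(t).\qquad\square \tag{3}$$

The next theorem is a converse to the integral test.

**Theorem 3.2.** *Let*

- *$C$ satisfy $(B)$; in particular, $C$ may be any unbounded closed convex set without half-lines;*
- *$\rho:[1,\infty)\to(0,\infty)$ be nondecreasing, with $\int_1^\infty\rho(t)^2t^{-2}dt<\infty$.*

*Then there are a gradient semigroup on $C$ and a point $x\in C$ with slow polygonal orbit such that*

$$r_h(t,x)\ge\min\{h,1\}\,\rho(t)\quad\text{for all }t\ge16\text{ and }h>0. \tag{4}$$

*If $\rho(t)=t^a$ with $0\le a<1/2$, then in addition $\|T(t)x\|=O(t^{1/2+a})$.*

The choice $a=0$ shows that $o(\sqrt t)$ cannot be replaced by $O(\sqrt t)$ in Theorem 3.1(ii). The other choices show that the exponent in Theorem 3.1(iii) is exact.

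*Proof.* **Step 1: a planar block.** Work in $\mathbb R^2$, with $e=(1,0)$ and $\nu=(0,1)$. Let $u$ move from $0$ to $P$ with speed $4\varepsilon$, then traverse a tent $(\varepsilon,\tau,b,\nu)$, and then rest at $R$. Its velocity changes at the times $\tau/4$, $5\tau/4$ and $13\tau/4$.

We have $E_P=-4\varepsilon L$. By (2), the wall satisfies $g(0)\le-3\varepsilon L<E(0)$. Since $g(u(s))$ and $E(s)$ are affine on each piece, $g(u(s))\le E(s)$ for all $s$. Thus Lemma 2.4 applies on $\mathbb R^2$ to

$$\phi=\max\{\ell_0,\ell_1,\ell_2,\ell_3,g\}.$$

We need three properties of this function and of its gradient semigroup.

(a) *$\phi(0)=0$, and $\phi$ is $4\varepsilon$-Lipschitz on the disc $\|y\|\le b$.*

By (2) and $b\le L/2$, we have $\|W\|b\le\varepsilon L$. On the disc we therefore get

$$g(y)\le-2\varepsilon L\le-4\varepsilon b\le\ell_0(y).$$

So $\phi=\max_j\ell_j$ there, and each $\ell_j$ is $4\varepsilon$-Lipschitz.

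(b) *The convex set $K=\{y\in\mathbb R_+^2:\|y-R\|\le3L\}\subset[0,6L]^2$ contains the path and is invariant.*

The point $R$ minimizes $\phi$, because $\ell_3\equiv E_R=\phi(R)$. Hence the distance to $R$ does not increase along orbits.

The velocity of any orbit is a convex combination of those vectors among $V_0,\dots,V_3,W$ whose affine functions are active, that is, attain the maximum. All five vectors have nonnegative first coordinate. Only $V_2$ has negative second coordinate. It is thus enough to show that $\ell_2$ is not active below the horizontal axis.

Write $y-R=(p,q)$ with $q<0$. If $\ell_2(y)\ge\ell_3(y)$, then $p\le\kappa q<0$. In that case

$$\ell_2(y)-E_R=-\tfrac\varepsilon2(p-\kappa q)<-\tfrac\varepsilon2p<-\langle W,y-R\rangle=g(y)-E_R .$$

This proves (b).

(c) *For $4\tau\le t\le8\tau$ we have $r_h(t,0)\ge\frac b{10}\min\{h,1\}$.*

The mean of the first piece is $\frac12P=\frac54P-\frac14R$. Integrating over all four pieces gives

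$$t\,\sigma_t0=\tfrac{13}{16}\tau P+\tfrac32\tau Q+\big(t-\tfrac{37}{16}\tau\big)R. \tag{5}$$

All barycentric coordinates of $\sigma_t0$ exceed $1/10$, so Lemma 2.5 applies.

**Step 2: an orthogonal sum of blocks.** For $k\ge2$, take the block with parameters

$$\tau_k=2^k,\qquad b_k=10\rho(8\tau_k),\qquad\varepsilon_k=b_k/\sqrt{\tau_k},$$

and denote its objects by $\phi_k$, $u_k$, $K_k$ and $L_k$. Since $\rho$ is nondecreasing,

$$\varepsilon_k^2\le1600\int_{8\tau_k}^{16\tau_k}\rho(t)^2t^{-2}dt .$$

Hence $\sum_k\varepsilon_k^2<\infty$.

On $H_0=\ell^2(\mathbb R^2)$, define $\Phi_0(y)=\sum_k\phi_k(y_k)$. Every point of $H_0$ has a neighbourhood on which $\|y_k\|<b_2\le b_k$ for all $k$ beyond a fixed index. By (a) and the Cauchy–Schwarz inequality, $\Phi_0$ is finite and locally bounded. It is therefore a continuous convex function.

Let $z\in H_0$ with $z_k\in K_k$ for all $k$, and let $y_k(s)$ be the planar orbit of $z_k$. By (a) and Lemma 2.1, its speed is at most $4\varepsilon_k$ for all large $k$. Thus $y(s)=(y_k(s))_k$ is Lipschitz in $H_0$, and $-y'(s)\in\partial\Phi_0(y(s))$ almost everywhere. By (b), $y_k(s)\in[0,6L_k]^2$ for all $k$ and $s$.

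**Step 3: transfer to $C$.** By Lemma 2.3, there are $x\in C$ and a linear isometry $G:H_0\to H$ such that $x+Gy\in C$ whenever $y\in H_0$ and $y_k\in[0,6L_k]^2$ for all $k$. Consider the gradient semigroup on $C$ of the function

$$\Phi(\,\cdot\,)=\Phi_0\big(G^*(\,\cdot-x)\big).$$

Each curve $x+Gy(s)$ from Step 2 lies in $C$ and solves the gradient inclusion for $\Phi$. By uniqueness, it is an orbit.

In particular, $T(s)x=x+G(u_k(s))_k$. All changes of velocity occur at integer times. The squared speed at time $s$ is at most $16\sum_{4\tau_k>s}\varepsilon_k^2$, which tends to zero. So the orbit is slow polygonal.

The $k$-th block of $\sigma_tx$ lies in the convex set $K_k$. Hence the orbit of $\sigma_tx$ is also computed block by block, and $r_h(t,x)$ is at least the residual of any single block. Given $t\ge16$, choose $k\ge2$ with $4\tau_k\le t\le8\tau_k$. Then (c) gives (4).

Finally, $\|u_k(t)\|\le4\varepsilon_k\min\{\tau_k,t\}$. For $\rho(t)=t^a$ this yields

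$$\|T(t)x-x\|^2\le16\sum_k\varepsilon_k^2\min\{\tau_k,t\}^2=O(t^{1+2a}).\qquad\square$$

For general sets, the answer depends on how thin the set is. Fix $c\in C$ and define

$$w_C(t)=\inf_\Lambda\ \sup\{\operatorname{dist}(y,\Lambda):y\in C,\ \|y-c\|\le t\},\qquad\omega_C(t)=\min\{\sqrt t,w_C(t)\},$$

where $\Lambda$ runs over the lines through $c$. By convexity,

$$w_C(t)\le w_C(\lambda t)\le\lambda\,w_C(t)\qquad(\lambda\ge1), \tag{6}$$

and $\omega_C$ satisfies the same inequalities. If $y_1,y_2\in C$ lie within distance $t$ of $c$, then the parallelogram spanned by $y_1-c$ and $y_2-c$ has area at most $2t\,w_C(t)$. In particular, $w_C>0$ unless $C$ is contained in a line.

**Theorem 3.3.** *Let $C$ be unbounded and not contained in a line. Then the following hold.*

(i) *For every nonexpansive semigroup on $C$, every $x\in C$ and every $h>0$, we have $r_h(t,x)=O(\omega_C(t))$.*

(ii) *Let $\rho:[1,\infty)\to(0,\infty)$ be nondecreasing, with $\liminf_{t\to\infty}\rho(t)/\omega_C(t)=0$. There are a gradient semigroup on $C$ and a point $x$ with slow polygonal orbit such that*

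$$\limsup_{n\to\infty,\ n\in\mathbb N}\frac{r_h(n,x)}{\rho(n)}=\infty\quad\text{for every }h>0 .$$

(iii) *There are a gradient semigroup on $C$ and a point $x$ with slow polygonal orbit such that $\limsup_{t\to\infty}r_h(t,x)>0$ for every $h>0$.*

*Proof.* Translate so that $c=0$.

**(i)** Put $u(s)=T(s)x$. There is $\lambda\ge1$ such that $\|u(s)\|\le\lambda t$ whenever $t\ge1$ and $s\le t$. By (6), there is a line $\Lambda$ through $0$ such that $u([0,t])$ lies within distance $2\lambda w_C(t)$ of $\Lambda$. The same is then true of $\sigma_tx$.

By the mean value theorem, some $u(s)$ with $s\le t$ has the same projection onto $\Lambda$ as $\sigma_tx$. Therefore

$$r_h(t,x)\le2\|\sigma_tx-u(s)\|+\|u(s)-u(s+h)\|\le8\lambda w_C(t)+\|x-T(h)x\| .$$

Since $w_C(t)\ge w_C(1)>0$, this is $O(w_C(t))$. Combine it with Theorem 3.1(i).

**(ii) and (iii), when $C$ has no half-line.** Part (iii) is Theorem 3.2 with $\rho\equiv1$. For (ii), note that $\liminf\rho(t)/\sqrt t=0$. Choose increasing integers $n_k$ with $\rho(n_k)\le4^{-k}\sqrt{n_k}$, and put

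$$\tilde\rho(t)^2=1+\sum_{n_k\le t}k^2\rho(n_k)^2 .$$

Then $\int_1^\infty\tilde\rho(t)^2t^{-2}dt\le1+\sum_kk^216^{-k}$ and $\tilde\rho(n_k)\ge k\rho(n_k)$. Apply Theorem 3.2 to $\tilde\rho$.

**(ii) and (iii), when $C$ has a half-line.** There is now a unit vector $e$ with $C+\mathbb R_+e\subset C$. We place tents one after another along $\mathbb R_+e$.

*Choice of the path.* For $k\ge1$, put

$$\varepsilon_k=4^{-k^2},\qquad\eta_k=4^k\varepsilon_k,\qquad\text{so that}\qquad\eta_{k+1}=4^{-k}\varepsilon_k .$$

For a power of two $\tau_k\ge4^k$, to be chosen below, put

$$L_k=\varepsilon_k\tau_k,\qquad b_k=\min\{\varepsilon_k\sqrt{\tau_k},\tfrac12w_C(L_k)\},\qquad\kappa_k=b_k/L_k .$$

By (6),

$$b_k\ge\tfrac12\varepsilon_k\,\omega_C(\tau_k). \tag{7}$$

By the definition of $w_C$, and after scaling towards $0$, there is $p\in C$ with $\|p\|\le L_k$ and $\operatorname{dist}(p,\mathbb Re)=b_k$. Write $p=\langle p,e\rangle e+b_k\nu_k$. The vertices $P_k,Q_k,R_k$ of the tent $(\varepsilon_k,\tau_k,b_k,\nu_k)$ then belong to $C$.

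Set $R_0=0$, $L_0=0$ and $t_0=0$. At stage $k$, the path moves from $R_{k-1}$ to $P_k$ with speed $\eta_k$. It then traverses the $k$-th tent, reaching $R_k$ at a time $t_k$. For $k\ge2$, choose $\tau_k$ so large that

$$L_k\ge6L_{k-1},\qquad b_k\ge b_{k-1},\qquad\kappa_k\le\kappa_{k-1},\qquad t_{k-1}\le4^{-k}\tau_k. \tag{8}$$

These conditions hold for all sufficiently large $\tau_k$. For part (ii), we require in addition that

$$\rho(4\tau_k)\le\varepsilon_k\,\omega_C(\tau_k)/k. \tag{9}$$

This is possible, because $4\tau\le t<8\tau$ implies $\rho(4\tau)/\omega_C(\tau)\le8\rho(t)/\omega_C(t)$.

The piece from $R_{k-1}$ to $P_k$ lasts $4^{-k}\tau_k-3\cdot4^{k-1}\tau_{k-1}$, where $\tau_0=0$. Thus all vertices are reached at integer times. The point $P_k$ is reached by time $2\cdot4^{-k}\tau_k$, and $t_k\le4\tau_k$. The successive components of the velocity along $e$ are

$$\eta_1,\ \varepsilon_1,\ \varepsilon_1/2,\ \eta_2,\ \varepsilon_2,\ \varepsilon_2/2,\ \dots,$$

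so the path is of the kind considered in Lemma 2.4.

*The walls lie below $E$.* Let $g_k$ be the wall of the $k$-th tent, with vector $W_k$. Up to time $t_{k-1}$, the path has nonnegative coordinate along $e$ and stays within distance $b_k$ of $\mathbb Re$. For $s\le t_{k-1}$, (2) and (8) therefore give

$$g_k(u(s))\le E_{P_k}+2\varepsilon_kL_k\le E_{P_k}+\eta_k(L_k-3L_{k-1})=E(t_{k-1})\le E(s).$$

The inequality $g_k(u(s))\le E(s)$ extends to the piece from $R_{k-1}$ to $P_k$ by affine interpolation. It is an equality along the tent.

After time $t_k$, every velocity has the form $V=a(e+\zeta)$ with $a\le\varepsilon_k/4$, $\zeta\perp e$ and $\|\zeta\|\le\kappa_k$. By (2),

$$\langle W_k,V\rangle\ge a\big(\tfrac34-\tfrac5{16}\big)\varepsilon_k\ge\tfrac74a^2\ge\|V\|^2 .$$

So $E(s)-g_k(u(s))$ is nondecreasing after $t_k$. This proves that $g_k(u(s))\le E(s)$ for all $s$.

*The supremum is continuous.* Let $\|y\|\le X$. Since $\ell_j(0)\le0$, we have $\ell_j(y)\le\|V_0\|X$. Since $E_{P_k}\le-\eta_kL_k/2$, we also have

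$$g_k(y)\le\varepsilon_kL_k\Big(-\frac{4^k}2+1+\frac X{L_1}+\frac X{b_1}\Big),$$

which is negative for large $k$. The supremum $\phi$ of the $\ell_j$ and $g_k$ is thus bounded above on bounded sets, and hence is continuous. By Lemma 2.4, the path is the orbit of $x=0$ under the gradient semigroup of $\phi$ on $C$. This orbit is slow polygonal.

*The residual at time $t_k$.* Let $m$ be the mean of the path up to its arrival at $P_k$. Then

$$\sigma_{t_k}0=(1-\theta)\big(\tfrac16P_k+\tfrac12Q_k+\tfrac13R_k\big)+\theta m,\qquad0\le\theta\le4^{-k}.$$

The projection $\bar m$ of $m$ onto $\mathbb Re$ satisfies $\|m-\bar m\|\le b_k$. It lies in $[0,P_k]$, so

$$\bar m=(1+\beta)P_k-\beta R_k\quad\text{with}\quad0\le\beta\le\tfrac12 .$$

Replacing $m$ by $\bar m$ in the formula for $\sigma_{t_k}0$ gives a point $z$ of the $k$-th triangle with all barycentric coordinates at least $1/8$. Moreover, $\|z-\sigma_{t_k}0\|\le4^{-k}b_k$. Since $I-T(h)$ is $2$-Lipschitz, Lemma 2.5 yields

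$$r_h(t_k,0)\ge\Big(\frac{\min\{h,1\}}{10}-2\cdot4^{-k}\Big)b_k .$$

As $b_k\ge b_1>0$, this proves (iii). Under (9), inequality (7) gives $b_k\ge\frac k2\rho(4\tau_k)\ge\frac k2\rho(t_k)$, which proves (ii). □

**Corollary 3.4.** *Let $C$ be a nonempty closed convex subset of $H$.*

(i) *If $C$ is bounded, then (1) holds for every nonexpansive semigroup on $C$. If $C$ is unbounded, then $\liminf_{t\to\infty}r_1(t,x)>0$ for some semigroup and some $x$.*

(ii) *The convergence $r_h(t,x)\to d(h)$ holds for all semigroups, all $x$ and all $h$ if and only if $C$ is bounded or contained in a line.*

(iii) *The bound $\sup_{t\ge1}r_h(t,x)<\infty$ holds for all semigroups, all $x$ and all $h$ if and only if $C$ lies within a bounded distance of a line.*

*Proof.* **(i)** The first statement is the known lemma of [14], and it also follows from (3). For the second, use a translation if $C$ contains a half-line, and Theorem 3.2 otherwise.

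**(ii)** Necessity is Theorem 3.3(iii). For a bounded orbit, Theorem 3.1(ii) gives $r_h(t,x)\to0$, and then $d(h)=0$.

It remains to treat an unbounded orbit $u$ in $C\subset\mathbb R$. It is injective, since otherwise it would be eventually periodic. So we may assume that it increases to $+\infty$. Then $\sigma_tx=u(s_t)$ with $s_t\to\infty$, and $u(s+h)-u(s)$ decreases to a limit $d'\ge d(h)$. For every $y\in C$,

$$nd'\le u(nh)-u(0)\le n|y-T(h)y|+2|x-y| .$$

Hence $d'=d(h)$.

**(iii)** By (ii), we may assume that $C$ is unbounded and not contained in a line. Theorem 3.3, with $\rho\equiv1$, shows that all residuals are bounded exactly when $w_C$ is bounded. This is the case if $C$ lies within a bounded distance of a line.

Conversely, let $c=0$ and $w_C<X$. Choose $q_n\in C$ with $\|q_n\|$ increasing to infinity. Choose lines $\Lambda_n$ through $0$ such that every point of $C$ of norm at most $\|q_n\|$ lies within distance $X$ of $\Lambda_n$. For $m\ge n$, the sine of the angle between $\Lambda_m$ and $\mathbb Rq_n$ is at most $X/\|q_n\|$. The lines therefore converge, and all of $C$ lies within distance $X$ of the limit line. □

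## 4. An Application to Averaged Proximal Iterates

For a continuous convex function $\phi$ on $H$, let

$$Jy=\operatorname*{argmin}_{p\in C}\Big\{\phi(p)+\tfrac12\|p-y\|^2\Big\}.$$

This is the resolvent, with parameter $1$, of the mixed equilibrium problem in [13] with zero bifunction. By [9], both $J$ and $I-J$ are nonexpansive, and $I-J$ is the gradient of the convex function $\widehat\phi$ given by the minimum value. Thus iteration of $J$ is gradient descent on $\widehat\phi$ with unit step.

**Theorem 4.1.** *For a nonexpansive map $T:C\to C$ and a point $x\in C$, put $x_n=T^nx$ and $z_n=\frac1n\sum_{j=0}^{n-1}x_j$.*

(i) *The series $\sum_nn^{-2}\|z_n-Tz_n\|^2$ always converges.*

(ii) *If $C$ and $\rho$ are as in Theorem 3.2, there are $\phi$ and $x$ such that, for $T=J$, we have $\|x_n-Tx_n\|\to0$ and $\|z_n-Tz_n\|\ge\rho(n)$ for all large $n$.*

(iii) *If $C$ and $\rho$ are as in Theorem 3.3(ii), there are $\phi$ and $x$ such that, for $T=J$, we have $\|x_n-Tx_n\|\to0$ and $\limsup_n\|z_n-Tz_n\|/\rho(n)=\infty$.*

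*Proof.* For (i), apply Lemma 2.2 to $u(s)=x_{\lfloor s\rfloor}$, with $U=T$ and $h=1$. The monotonicity of $t^2\Delta(t)$ gives

$$\frac{\Delta(n)}{n^2}\le16\int_n^{n+1}\frac{\Delta(t)}{t^2}dt,$$

and (i) follows.

Now let $u(s)=T(s)x$ be a slow polygonal orbit of the gradient semigroup of $\phi$ on $C$. The graph of $M=\partial\phi+N_C$ is closed, so $u(n)-u(n+1)\in Mu(n+1)$. Hence $J^nx=u(n)$, and $\|x_n-Jx_n\|\to0$. Since $u$ is affine between consecutive integers,

$$\sigma_nx-z_n=\frac{u(n)-x}{2n}\longrightarrow0 .$$

For $y\in C$ we have $y-Jy\in MJy$. Lemma 2.1 gives $\|Jy-T(1)Jy\|\le\|y-Jy\|$, and so $\|y-T(1)y\|\le3\|y-Jy\|$. Taking $y=\sigma_nx$, we obtain

$$\|z_n-Jz_n\|\ge\tfrac13r_1(n,x)-o(1).$$

Part (ii) follows from Theorem 3.2 applied to $4\rho$. Part (iii) follows from Theorem 3.3(ii). □

For instance, take $C=\mathbb R^2$, so that $w_C(t)=t$, and take $\rho(t)=\sqrt t/\log(t+8)$. We obtain a convex function on the plane with $1$-Lipschitz gradient, and a starting point, with the following behaviour. The gradient tends to zero along the gradient descent iterates. At the averaged iterates, its norm exceeds $\sqrt n/\log n$ infinitely often. In an infinite-dimensional Hilbert space, part (ii) replaces "infinitely often" by "for all large $n$".

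## 5. Numerical Examples

The first example shows the mechanism in a single block.

**Example 5.1.** In Step 1 of the proof of Theorem 3.2, take $\varepsilon=1$, $b=\sqrt\tau$ and $\tau\ge16$. The orbit of $0$ has speed at most $4$, and it is already at rest at time $4\tau$. By (5) and the definition of the wall,

$$\sigma_{4\tau}0=\Big(\frac{71}{32}\tau,\ \frac38\sqrt\tau\Big),\qquad W=\frac{1+1/\tau}4\,\big(3,\sqrt\tau\big).$$

The point $\sigma_{4\tau}0+W$ still lies in the triangle $PQR$. Therefore

$$r_1(4\tau,0)=\|W\|=\tfrac14(1+1/\tau)\sqrt{\tau+9}.$$

The table lists values of these exact formulas, with the residuals rounded.

| $\tau$ | $\sigma_{4\tau}0$ | $r_1(4\tau,0)$ |
|---|---|---|
| $16$ | $(35.5,\ 1.5)$ | $1.328$ |
| $10^2$ | $(221.875,\ 3.75)$ | $2.636$ |
| $10^4$ | $(22187.5,\ 37.5)$ | $25.014$ |
| $10^6$ | $(2218750,\ 375)$ | $250.001$ |

The orbit follows a slightly bent valley, and its mean falls on the steep side of that valley.

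**Example 5.2.** For $0<p\le1$, let $C_p=\{(\xi,\eta)\in\mathbb R^2:\xi\ge0,\ |\eta|\le\xi^p\}$, with $c=0$. Taking the horizontal axis as $\Lambda$ gives $w_{C_p}(t)\le t^p$. For $t\ge2$, the parallelogram spanned by the points $(t/2,\pm(t/2)^p)$ gives $w_{C_p}(t)\ge\frac12(t/2)^p$.

By Theorem 3.3, the worst-case order of the residual on $C_p$ is $t^{\min\{p,1/2\}}$. In this family, the parabolic region $C_{1/2}$ is the thinnest set that is as bad as the whole plane. On a half-strip, every residual is bounded, but it need not converge to the minimal displacement.

**Example 5.3.** The set $C=\{\xi\in\ell^2:|\xi_k|\le1\text{ for all }k\}$ is unbounded and contains no half-line. By [12], each of its nonexpansive self-maps has approximate fixed points. Nevertheless, Theorem 3.2 provides a gradient semigroup on $C$ and a point $x$ with

$$r_1(t,x)\ge\frac{\sqrt t}{\log(t+8)}\quad\text{for all }t\ge16 .$$
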